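# A Linear-Time Approximation Scheme for Cheng–Church Co-clustering with a Fixed Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract:** In co-clustering one partitions the rows and the columns of a matrix so that every block is well explained by a simple model. When the model is a row effect plus a column effect, the unexplained part is the Cheng–Church residue. Anagnostopoulos, Dasgupta, and Kumar asked for approximation algorithms for the $\ell_p$ norm of this residue.

We answer their question for any fixed numbers $k,\ell$ of row and column clusters. For fixed $1<p<\infty$ and $\varepsilon>0$ we give a randomized $(1+\varepsilon)$-approximation algorithm that uses a linear number of arithmetic operations. It rests on a structural theorem: every matrix has a list of constantly many row partitions such that any row partition is matched within $1+\varepsilon$ by one member of the list, against all column partitions at once. For $p=1$ we obtain the factor $4+\varepsilon$, and we show that the factor $1.01$ is NP-hard for every $(k,\ell)\neq(1,1)$.

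**ACM Classification:** F.2.0

**AMS Classification:** 68W25

**Key words and phrases:** co-clustering, biclustering, mean squared residue, approximation scheme

## 1 Introduction

Most clustering algorithms begin with a known distance between the objects to be clustered. In some applications the right distance is itself part of the answer. Consider a matrix that records the expression of genes under experimental conditions. Two genes involved in one process may rise and fall together over a group of conditions while keeping very different baselines, and the baselines may change from one group to the next. To recognize the two genes as similar we must know the groups of conditions, and to find those we must know the groups of genes.

Cheng and Church [10] captured this kind of coherence by fitting a submatrix with a row effect plus a column effect. Cho et al. [11] turned their score into a *$(k,\ell)$-co-clustering* problem: partition the rows into $k$ clusters and the columns into $\ell$ clusters so as to minimize the norm of what the fits leave unexplained. Section 2 has the precise definition.

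For the simpler model with one constant per block, Anagnostopoulos, Dasgupta, and Kumar [2] proved that clustering the rows and the columns separately loses only a constant factor, in every $\ell_p$ norm. They noted that the Cheng–Church objective does not decompose in this way, and they left its approximation open.

**Main contributions** We show that for fixed $k$ and $\ell$ the problem does decompose, provided that each side may propose a short list of partitions. Fix also $1<p<\infty$ and $\varepsilon>0$. From an $m\times n$ matrix we compute, in randomized time $O(mn)$, a list of row partitions whose length is bounded independently of the matrix. Every row partition can be replaced by one member of the list so that the cost grows by a factor of at most $1+\varepsilon$, *whatever the column partition is* (Theorem 3.1). Doing the same for the columns and trying all pairs gives a linear-time approximation scheme (Theorem 3.9).

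The restriction $p>1$ is necessary. For $p=1$ the same algorithm achieves the factor $4+\varepsilon$, but the factor $1.01$ is NP-hard as soon as one side has two clusters (Theorem 4.1).

The list theorem also says something about ordinary clustering. For fixed $k$, $d$, and $\varepsilon$, any point set in $\mathbb{R}^d$ has constantly many $k$-partitions among which there is a $(1+\varepsilon)$-optimal $k$-means solution for *every* Mahalanobis distance. The same list gives a linear-time approximation scheme for the determinant criterion of Friedman and Rubin [17] (Corollary 3.10).

The constants in our running times are iterated exponentials in the parameters. The results locate the boundary of approximability; they do not give a practical method.

**Related work** Cho et al. [11] and Banerjee et al. [6] gave alternating heuristics for the squared residue, and Yang et al. [26] studied the absolute residue. We know of no published approximation guarantee for co-clustering under this residue with $k,\ell\ge2$. The guarantees of [2], Puolamäki et al. [24], and Jegelka et al. [21] concern constant blocks, as does the study of the maximum norm by Bulteau et al. [9]. Approximation schemes are known for several low-rank approximation problems [3, 5, 16], and for projective clustering in time whose exponent depends on the parameters [13].

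Kumar, Sabharwal, and Sen [22] gave a linear-time scheme for $k$-means with fixed $k$. The closest relatives of our lists are the lists of candidate centers of Ding and Xu [15] and Bhattacharya, Jaiswal, and Kumar [7]. Theirs handle unknown constraints under a known distance, whereas ours must handle an unknown distance. Brubaker and Vempala [8] studied affine-invariant clustering for Gaussian mixtures.

Our proofs borrow the ideas of adaptive sampling [13, 14], sensitivity [23], well-conditioned bases [12], and weak regularity [18] obtained from random samples [25]. We point out each use below.

## 2 Preliminaries and problem definition

Fix $1\le p<\infty$. For a vector or a matrix, $\|\cdot\|$ is the entrywise $\ell_p$ norm. The input is $A=\{a_{ij}\}\in\mathbb{R}^{m\times n}$, with rows $A_{i\star}$ and columns $A_{\star j}$. As in [2], a *$k$-partition* has $k$ parts, some of which may be empty. Arithmetic on reals, powers, logarithms, rounding, and drawing a uniform random number all take unit time.

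Let $\mathcal I$ be a $k$-partition of the rows and $\mathcal J$ an $\ell$-partition of the columns. The *residue* of an entry of the block $I\times J$ is
$$h_{ij}=a_{ij}-a_{iJ}-a_{Ij}+a_{IJ},$$
where $a_{iJ}$, $a_{Ij}$, and $a_{IJ}$ are the means of $A$ over $\{i\}\times J$, $I\times\{j\}$, and $I\times J$. Let $P_{\mathcal I}$ be the symmetric matrix that averages a vector over each part of $\mathcal I$; it does not increase $\ell_p$ norms. The goal is to minimize
$$\operatorname{res}(\mathcal I,\mathcal J)=\|(h_{ij})\|=\|(\mathbf I-P_{\mathcal I})A(\mathbf I-P_{\mathcal J})\|.$$

One may also choose the row and column effects optimally instead of by averaging. For a subspace $F\subseteq\mathbb{R}^n$ define
$$\operatorname{fit}(\mathcal I,F)=\min_{M,N}\|A-M-N\|,$$
where the rows of $M$ are equal within each part of $\mathcal I$ and the rows of $N$ lie in $F$. We write $\operatorname{fit}(\mathcal I,\mathcal J)$ when $F$ consists of the vectors that are constant on the parts of $\mathcal J$. In that case $(\mathbf I-P_{\mathcal I})(M+N)(\mathbf I-P_{\mathcal J})=0$, and the choice $M=P_{\mathcal I}A(\mathbf I-P_{\mathcal J})$, $N=AP_{\mathcal J}$ leaves exactly the residue. Hence
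$$\operatorname{fit}(\mathcal I,\mathcal J)\le\operatorname{res}(\mathcal I,\mathcal J)\le4\operatorname{fit}(\mathcal I,\mathcal J).\tag{2.1}$$

For $w\in\mathbb{R}^m$ and a partition $\mathcal C$, let $\varphi_{\mathcal C}(w)$ be the $\ell_p$ distance from $w$ to the vectors that are constant on the parts of $\mathcal C$. This is a seminorm, and refining $\mathcal C$ does not increase it. Let $\varphi_h(w)$ be its minimum over all $h$-partitions.

For any seminorm $|\cdot|$, the triangle inequality and the mean value theorem give
$$\big||x+y|^p-|x|^p-|y|^p\big|\le c_p\min(|x|,|y|)\max(|x|,|y|)^{p-1},\qquad c_p=p2^p.\tag{2.2}$$

We use four known facts.

- **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors in which every coefficient of a vector $w$ has absolute value at most $\|w\|$.
- **John's theorem.** For every seminorm $\varphi$ on a space of dimension at most $r$ there is a quadratic form $g$ with $\varphi^2\le g\le r\varphi^2$.
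- **Seeding** [4]. Choose $h$ centers among the entries of $\xi\in\mathbb{R}^m$, the first uniformly and each later one with probability proportional to the $p$th power of its distance to the earlier ones. The expected sum of the $p$th powers of the distances to the nearest center is at most $2^{2p}(\ln h+2)\varphi_h(\xi)^p$.
- **Nets** [20]. For any distribution on $\mathbb{R}^D$ and any $\gamma>0$, a number of independent samples depending only on $D$ and $\gamma$ meets, with probability at least $0.99$, every closed halfspace of measure at least $\gamma$.

## 3 Algorithm

Throughout this section $k,\ell\ge1$, $p$, and $0<\varepsilon\le1$ are fixed, and $r=k+\ell$. The constants $K_1,K_2,\dots$ depend only on $k,\ell,p$. Constants hidden in $O(\cdot)$ may also depend on $\varepsilon$.

---

**Algorithm 1:** `List-co-cluster`$(A,k,\ell,\varepsilon)$

1. Compute a list $\mathcal L$ of $k$-partitions of the rows by Theorem 3.1, with accuracy $\varepsilon/12$.
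2. Compute a list $\mathcal L'$ of $\ell$-partitions of the columns in the same way from $A^T$.
3. **return** the pair in $\mathcal L\times\mathcal L'$ with the smallest value of $\operatorname{res}$.

---

We first solve the one-sided problem of steps 1 and 2, and we analyze the whole algorithm in Section 3.4.

### 3.1 One-sided clustering under an unknown distance

**Theorem 3.1.** *There is a randomized $O(mn)$-time algorithm that outputs $O(1)$ $k$-partitions of the rows such that the following holds with probability at least $0.95$. For every $k$-partition $\mathcal I$ the list contains a partition $\mathcal I'$ such that*

*(a) $\operatorname{fit}(\mathcal I',F)\le(1+\varepsilon)\operatorname{fit}(\mathcal I,F)$ for every subspace $F$ of dimension at most $\ell$, and*

*(b) if $p>1$, then $\operatorname{res}(\mathcal I',\mathcal J)\le(1+\varepsilon)\operatorname{res}(\mathcal I,\mathcal J)$ for every $\ell$-partition $\mathcal J$.*

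The proof has three stages. In this subsection we split $A$ into a low-rank part and an error, and we find constantly many *cells* that cluster the low-rank part well in every direction. In Section 3.2 we divide the cells into *types* of interchangeable rows. In Section 3.3 we show that only constantly many ways of distributing the types need to be tried.

Let $\Delta_t(A)$ be the distance from $A$ to the matrices of rank at most $t$. The first lemma is a version of adaptive sampling [13, 14] for Gaussian elimination.

**Lemma 3.2.** *In time $O(mn)$ we can write $A=B+E$, with $B$ an explicit sum of at most $r$ rank-one matrices, so that $\|E\|\le K_1\Delta_r(A)$ with probability at least $0.99$.*

*Proof.* A *pivot step* on $X\ne0$ picks $(i,j)$ with probability $|x_{ij}|^p/\|X\|^p$ and returns $X'=X-X_{\star j}X_{i\star}/x_{ij}$.

Let $t\ge1$ and write $X=L+N$ with $\operatorname{rank}L\le t$ and $\|N\|=\Delta_t(X)$. Suppose that $\|X\|>16\|N\|$, and put $\theta=8\|N\|/\|X\|<1/2$. Consider the inequalities
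$$|N_{ij}|\le\theta|x_{ij}|,\quad \|N_{i\star}\|\le\theta\|X_{i\star}\|,\quad \|N_{\star j}\|\le\theta\|X_{\star j}\|,\quad \|X_{i\star}\|\|X_{\star j}\|\le8|x_{ij}|\|X\|.$$
Summing $|x_{ij}|^p$ over the positions that violate any one of them gives at most $8^{-p}\|X\|^p$. So all four hold with probability at least $1/2$. In that case $L_{ij}\ne0$, the matrix $L-L_{\star j}L_{i\star}/L_{ij}$ has rank at most $t-1$, and
$$\left\|\frac{L_{\star j}L_{i\star}}{L_{ij}}-\frac{X_{\star j}X_{i\star}}{x_{ij}}\right\|\le\frac{3\theta+\theta^2}{1-\theta}\cdot\frac{\|X_{\star j}\|\|X_{i\star}\|}{|x_{ij}|}\le56\,\theta\|X\|=448\|N\|.$$
Thus $\Delta_{t-1}(X')\le449\,\Delta_t(X)$.

Start from $A$ and perform $r$ pivot steps, stopping early at the zero matrix. Since $\Delta_0(X)=\|X\|$, with probability at least $2^{-r}$ one of the matrices encountered has norm at most $16\cdot449^r\Delta_r(A)$. Repeat $5\cdot2^r$ times and let $E$ be the matrix of least norm seen. □

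Next we want one partition that is good for every vector in the column space of $B$. We again use elimination, now pivoting on the difference of two coordinates. The following lemma finds such a pair without knowing the vector $w$.

**Lemma 3.3.** *For every fixed $h$ there are $K,\gamma>0$, depending only on $h$ and $p$, and a randomized $O(m)$-time procedure with the following property. Given $\xi\in\mathbb{R}^m$ with $\varphi_h(\xi)>0$, it returns an $h$-partition $\mathcal D$ and indices $i,i'$. For each $w\in\mathbb{R}^m$, with probability at least $\gamma$,*
$$\varphi_{\mathcal D}(\xi)\le K\varphi_h(\xi),\qquad \xi_i\ne\xi_{i'},\qquad \frac{|w_i-w_{i'}|}{|\xi_i-\xi_{i'}|}\le K\,\frac{\varphi_h(w)}{\varphi_h(\xi)}.$$

*Proof.* For the analysis, scale so that $\varphi_h(\xi)=1$. Choose $h$ centers by seeding and let $\mathcal D$ assign each index to a nearest center. Let $D(i)$ be the part containing $i$, let $d_i$ be the distance from $\xi_i$ to its center, and let $\Sigma=\sum_id_i^p$. With probability at least $1/2$ we have $\Sigma\le2^{2p+1}(\ln h+2)$; assume this. The procedure draws $i$ and $i'$ independently from the distribution
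$$\pi_i=\frac{d_i^p}{2\Sigma}+\frac1{2h|D(i)|}.$$

This distribution bounds the sensitivities of [23]. Indeed, let $Y$ be a nonempty set of at most $h$ reals and let $\Gamma=\sum_j\operatorname{dist}(\xi_j,Y)^p$, so that $\Gamma\ge1$. For $j\in D(i)$ we have $\operatorname{dist}(\xi_i,Y)\le d_i+d_j+\operatorname{dist}(\xi_j,Y)$. Taking $p$th powers and averaging over $j$ gives
$$\operatorname{dist}(\xi_i,Y)^p\le3^{p-1}\Big(d_i^p+\frac{\Sigma+\Gamma}{|D(i)|}\Big)\le S\pi_i\Gamma\tag{3.1}$$
for a constant $S\ge1$ depending only on $h$ and $p$.

Fix an optimal $h$-clustering of $w$. Call $i$ *typical* if the $p$th power of the distance from $w_i$ to its center is at most $4S\pi_i\varphi_h(w)^p$. The other indices have $\pi$-mass at most $1/(4S)$. Call $(i,i')$ *good* if both indices are typical, they lie in the same cluster of $w$, and
$$|\xi_i-\xi_{i'}|^p\ge\max(\pi_i,\pi_{i'})/8.$$
A good pair has $\xi_i\ne\xi_{i'}$ and $|w_i-w_{i'}|^p\le2^{p+5}S\varphi_h(w)^p|\xi_i-\xi_{i'}|^p$. So it suffices to show that the probability $\gamma_0$ of a good pair exceeds $\theta/(8S)$, where $\theta=1/(8hS)$.

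Suppose not. Consider each cluster of $w$ whose typical indices have mass at least $\theta$. Order these indices by increasing $\pi_i$, take the shortest prefix of mass at least $\theta$, and draw a *representative* from the prefix in proportion to $\pi$. The indices that form a good pair with the representative of their cluster have expected mass at most $\gamma_0/\theta\le1/(8S)$. Fix representatives that achieve this bound.

Call an index *exceptional* if it is not typical, if it forms a good pair with its representative, if it precedes the last element of its prefix, or if its cluster has no representative. The exceptional mass is at most
$$\frac1{4S}+\frac1{8S}+h\theta=\frac1{2S}.$$
In particular some representative exists. Let $Y$ be the set of values of $\xi$ at the representatives. A nonexceptional index $i$ with representative $z$ has $\pi_i\ge\pi_z$, and $(i,z)$ is not good. Hence $\operatorname{dist}(\xi_i,Y)^p<\pi_i/8$. Using (3.1) for the exceptional indices, we get $\Gamma\le1/8+\Gamma/2$. This contradicts $\Gamma\ge1$. □

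**Lemma 3.4.** *Given a basis of a subspace $V\subseteq\mathbb{R}^m$ of dimension at most $r$, in time $O(m)$ we can compute a partition $\mathcal C$ with at most $f=f(k,\ell,p)$ parts such that, with probability at least $0.99$,*
$$\varphi_{\mathcal C}(w)\le K_2\,\varphi_k(w)\qquad\text{for all }w\in V.$$

*Proof.* We define a recursive *trial* on a pair $(V,h)$, starting with $h=k$. If $V=\{0\}$, return the partition with one part. Otherwise take a nonzero $\xi\in V$.

- If $\xi$ has at most $h$ distinct entries, let $\mathcal D$ consist of its level sets, and let $V'$ be any complement of $\xi$ in $V$.
- Otherwise obtain $\mathcal D,i,i'$ from Lemma 3.3. Let $V'=\{v\in V:v_i=v_{i'}\}$ if $\xi_i\ne\xi_{i'}$, and let $V'$ be any complement of $\xi$ if not.

Return the common refinement $\mathcal T$ of $\mathcal D$ and the result $\mathcal T'$ of a trial on $(V',h^2)$.

Fix $w\in V$ and write $w=\alpha\xi+w'$ with $w'\in V'$. With probability at least $\gamma$ we have $|\alpha|\varphi_{\mathcal D}(\xi)\le K^2\varphi_h(w)$. In the first case the left side is zero, and in the second this is Lemma 3.3, because $\alpha=(w_i-w_{i'})/(\xi_i-\xi_{i'})$. Then
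$$\varphi_{h^2}(w')\le(1+K^2)\varphi_h(w)\qquad\text{and}\qquad\varphi_{\mathcal T}(w)\le K^2\varphi_h(w)+\varphi_{\mathcal T'}(w').$$
By induction on the dimension, there are constants $K',\gamma'>0$ such that each fixed $w\in V$ satisfies $\varphi_{\mathcal T}(w)\le K'\varphi_k(w)$ with probability at least $\gamma'$.

To handle all $w$ together, associate with each partition $\mathcal T$ a quadratic form $g_{\mathcal T}$ on $V$ with $\varphi_{\mathcal T}^2\le g_{\mathcal T}\le r\varphi_{\mathcal T}^2$. The quadratic forms on $V$ make up a space of dimension at most $r^2$. For $w\ne0$, the set
$$\{g:g(w)\le rK'^2\varphi_k(w)^2\}$$
is a halfspace in it that contains $g_{\mathcal T}$ with probability at least $\gamma'$. With probability at least $0.99$, constantly many independent trials meet all these halfspaces. Let $\mathcal C$ be the common refinement of their results. □

We also need a well-conditioned basis, in the sense of [12], in linear time.

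**Lemma 3.5.** *Given a basis of a subspace $W\subseteq\mathbb{R}^m$ of dimension at most $r$, in time $O(m)$ we can compute a basis of unit vectors such that, with probability at least $0.99$, the absolute values of the coefficients of every $w\in W$ sum to at most $K_3\|w\|$.*

*Proof.* Take a unit vector $u\in W$ as the first basis vector, pick $i$ with probability $|u_i|^p$, and recurse on $\{v\in W:v_i=0\}$. The first coefficient of a fixed $w$ is $\alpha=w_i/u_i$, and $\mathbb{E}|\alpha|^p\le\|w\|^p$. Hence $\mathbb{E}|\alpha|\le\|w\|$ and $\mathbb{E}\|w-\alpha u\|\le2\|w\|$. By induction, the expected sum of the absolute coefficients of $w$ is at most $2^r\|w\|$. Sum over an Auerbach basis of $W$ and apply Markov's inequality to get $K_3=100r2^r$. □

### 3.2 Interchangeable rows

Apply Lemma 3.2 to $A$. Apply Lemma 3.4 to the column space $V$ of $B$, and call the nonempty parts $C_1,C_2,\dots$ of $\mathcal C$ *cells*. Apply Lemma 3.5 to $(\mathbf I-P_{\mathcal C})V$, and let $U$ have the resulting basis as its columns. We assume from now on that all three steps succeed. For some matrix $Z$,
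$$A=P_{\mathcal C}B+UZ+E.$$
Thus a row $i\in C_a$ has the form $A_{i\star}=c_a+w_i$, where $c_a$ depends only on the cell and $w_i=U_{i\star}Z+E_{i\star}$. Its *weight* $\rho_i$ is the least number of the form $2^j$, $j\in\mathbb{Z}$, that is at least
$$\frac{\|E_{i\star}\|^p}{\|E\|^p}+\frac{\|U_{i\star}\|^p}{r}+\frac1{f|C_a|},$$
where the first term is omitted if $E=0$. Note that $\sum_i\rho_i\le6$.

To prove both parts of Theorem 3.1 together, let $\operatorname{cost}(\mathcal I)$ denote any one of the objectives in it. Put $\|v\|_\circ=\operatorname{dist}(v,F)$ in case (a) and $\|v\|_\circ=\|v(\mathbf I-P_{\mathcal J})\|$ in case (b). For $\mathcal I=(I_1,\dots,I_k)$ we then have
$$\operatorname{cost}(\mathcal I)^p=\sum_s\sum_{i\in I_s}\|A_{i\star}-\mu_s\|_\circ^p,\tag{3.2}$$
where $\mu_s$ is an optimal center in case (a) and the mean of the rows of $I_s$ in case (b). None of our constructions will depend on the objective.

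Scaling $A,B,E,Z$ by a common positive factor scales all costs and changes nothing else. So to prove $\operatorname{cost}(\mathcal I')\le C\operatorname{cost}(\mathcal I)$, it is enough to show that $\operatorname{cost}(\mathcal I)\le1$ implies $\operatorname{cost}(\mathcal I')\le C$.

**Lemma 3.6.** *If some $k$-partition has cost at most $1$, then for all row vectors $x$ and all $i$,*
$$\|E\|\le K_1,\qquad\|xZ\|_\circ\le K_4\|x\|_\infty,\qquad\|w_i\|_\circ\le K_5\rho_i^{1/p}.$$

*Proof.* In both cases $A=M+N+H$, with $M,N$ as in Section 2 and $\|H\|\le1$. Since $M+N$ has rank at most $r$, Lemma 3.2 gives $\|E\|\le K_1$.

There is a matrix $T$ with $NT=0$ and $\|v\|_\circ\le\|vT\|\le(\ell+1)\|v\|$ for all $v$. In case (b) take $T=\mathbf I-P_{\mathcal J}$. In case (a) take the identity minus a projection onto $F$ of norm at most $\ell$, which exists by Auerbach's lemma and the Hahn–Banach theorem.

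The columns of $BT$ lie in $V$, each column of $MT$ takes at most $k$ values, and
$$\|BT-MT\|=\|(H-E)T\|\le(\ell+1)(1+K_1).$$
We apply Lemma 3.4 to each column of $BT$, together with $\|(\mathbf I-P_{\mathcal C})w\|\le2\varphi_{\mathcal C}(w)$, and then Lemma 3.5. This gives
$$\|ZT\|\le K_3\|UZT\|\le2K_2K_3(\ell+1)(1+K_1).$$
The second claim follows from $\|xZ\|_\circ\le r\|x\|_\infty\|ZT\|$. The third follows from the first two and the definition of $\rho_i$. □

Rows with the same weight can have very different errors $E_{i\star}$. The next lemma shows that low-rank matrices cannot tell apart rows that look alike on a few random columns. It is a weak regularity lemma [18] proved by sampling, as in [25], with truncations that allow unbounded entries. For a permutation $\sigma$, let $\sigma E$ be the matrix whose $i$th row is $E_{\sigma(i)\star}$. Let $p'=p/(p-1)$.

**Lemma 3.7.** *Fix $0<\eta<1$. In time $O(mn)$ we can color the rows, with a number of colors depending only on $r,p,\eta$, so that the following holds with probability at least $0.99$. For every permutation $\sigma$ that preserves colors and weights,*

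*(i) $\big|\|\sigma E+Y\|^p-\|E+Y\|^p\big|\le\eta(\|E\|+\|Y\|)^p$ for every $Y$ of rank at most $2r$, and*

*(ii) if $p>1$, then $|x^T(\sigma E-E)z|\le\eta\|E\|$ whenever $\|x\|_{p'},\|z\|_{p'}\le1$.*

*Proof.* The case $E=0$ is trivial, so scale to $\|E\|=1$. The zero columns of $E$ do not affect the left sides of (i) and (ii), and we delete them. The numbers $\kappa_j=\|E_{\star j}\|^p$ form a probability distribution. In both $E$ and $\sigma E$, the $p$th power of the norm is at most $\rho_i$ for row $i$ and equal to $\kappa_j$ for column $j$.

We use constants $L,R,\zeta,q$, chosen in this order. Let $\hat e_{ij}=e_{ij}/(\rho_i\kappa_j)^{1/p}$. If $|\hat e_{ij}|\le R$, let $\psi_{ij}$ be $\hat e_{ij}$ rounded toward zero to a multiple of $\zeta$; otherwise let $\psi_{ij}=0$. Draw $q$ columns independently from $\kappa$. The *color* of row $i$ is the tuple of its values $\psi_{ij}$ in these columns.

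**Bounded tests** For a possible value $v$ of $\psi$, let
$$G^v_{ii'}=\Pr_{j\sim\kappa}[\psi_{ij}=\psi_{i'j}=v],$$
and let $\hat G^v_{ii'}$ be the corresponding frequency in the sample. The expectation of $\sum_{i,i'}\rho_i\rho_{i'}|G^v_{ii'}-\hat G^v_{ii'}|$ is at most $36/\sqrt q$. Given $\omega>0$, we can therefore choose $q$ so that, with probability at least $0.99$, this sum is at most $\omega^2$ for every $v$. Assume that it is.

For a set $S$ of rows put $h_i=\mathbf 1[i\in S]-\mathbf 1[i\in\sigma(S)]$ and $D_j=\sum_i\rho_ih_i\mathbf 1[\psi_{ij}=v]$. Since $\sigma$ preserves colors and weights, $D_j=0$ for every sampled column. Hence
$$\Big(\sum_j\kappa_j|D_j|\Big)^2\le\sum_j\kappa_jD_j^2=\sum_{i,i'}\rho_i\rho_{i'}h_ih_{i'}(G^v_{ii'}-\hat G^v_{ii'})\le\omega^2.$$
Now let $b$ be any labeling of the rows and $g$ any function. Summing over $v$ and over the level sets $S$ of $b$, we get
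$$\Big|\sum_{i,j}\rho_i\kappa_j\big(g(\psi_{ij},b_i,j)-g(\psi_{\sigma(i)j},b_i,j)\big)\Big|\le\omega\,(2R/\zeta+1)\cdot\#\{\text{labels}\}\cdot\max|g|.\tag{3.3}$$

**Proof of (i)** If $\|Y\|>y_0:=2c_p/\eta$, then (i) follows directly from (2.2). So let $\|Y\|\le y_0$. An Auerbach basis of the column space of $Y$ gives vectors $\alpha_i,\beta_j\in\mathbb{R}^{2r}$ with
$$y_{ij}=(\rho_i\kappa_j)^{1/p}\langle\alpha_i,\beta_j\rangle,\qquad\sum_i\rho_i\|\alpha_i\|_\infty^p\le2r,\qquad\sum_j\kappa_j\|\beta_j\|_\infty^p\le y_0^p.$$
With $\chi(a,b)=|a+b|^p-|a|^p-|b|^p$ we have
$$\|E+Y\|^p-\|E\|^p-\|Y\|^p=\sum_{i,j}\rho_i\kappa_j\,\chi(\hat e_{ij},\langle\alpha_i,\beta_j\rangle).\tag{3.4}$$
By (2.2), the contribution of any set of positions to this sum is at most $c_py_0^{p-1}$ times the smaller of the norms of $E$ and $Y$ on that set, in absolute value. We make three changes to the sum, each of which alters it by at most $\eta/8$.

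1. Discard the rows with $\|\alpha_i\|_\infty>L$ and the columns with $\|\beta_j\|_\infty>L$. On these positions the norm of $E$ is at most $(2r+y_0^p)^{1/p}/L$, so a large $L$ suffices.
2. Discard the remaining positions with $|\hat e_{ij}|>R$. They satisfy $\sum\rho_i\kappa_j\le R^{-p}$, so the norm of $Y$ on them is at most $2rL^2/R$. A large $R$ suffices.
3. Replace $\hat e_{ij}$ by $\psi_{ij}$, and round the coordinates of $\alpha_i$ toward zero to multiples of $\zeta$, obtaining $b_i$. All arguments now lie in a fixed compact set, so a small $\zeta$ suffices by uniform continuity.

Set $b_i=0$ for discarded rows. Let $g(v,b,j)=\chi(v,\langle b,\beta_j\rangle)$, with $g=0$ on discarded columns. Since $\chi$ vanishes when either argument does, (3.4) is within $3\eta/8$ of $\sum\rho_i\kappa_jg(\psi_{ij},b_i,j)$. The same holds for $\sigma E$, with $\psi_{\sigma(i)j}$ in place of $\psi_{ij}$. The number of labels and $\max|g|$ are bounded in terms of $r,p,L,R,\zeta$. So we can choose $\omega$ to make (3.3) at most $\eta/4$, and (i) follows.

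**Proof of (ii)** Write $x_i=\rho_i^{1/p'}\alpha_i$ and $z_j=\kappa_j^{1/p'}\beta_j$, so that
$$x^TEz=\sum_{i,j}\rho_i\kappa_j\hat e_{ij}\alpha_i\beta_j.$$
By Hölder's inequality, a set of positions contributes at most the $\ell_p$ norm of $E$ on it times the $\ell_{p'}$ norm of $xz^T$ on it, and both factors are at most $1$. We make the same three changes. In the first, the norm of $E$ is at most $(2L^{-p'})^{1/p}$. In the second, the $\ell_{p'}$ norm of $xz^T$ is at most $L^2R^{-(p-1)}$, which is small for large $R$ because $p>1$. The third is as before. We finish by applying (3.3) to $g(v,b,j)=vb\beta_j$, again with $g=0$ on discarded columns. □

Assume that the coloring succeeds. The *type* of row $i$ consists of its cell, its weight, its color, and the vector $U_{i\star}/(\eta\rho_i^{1/p})$ rounded down to integers. Since $\|U_{i\star}\|_\infty\le(r\rho_i)^{1/p}$, the number of types *of any one weight* is at most a constant $\nu$.

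**Lemma 3.8.** *For a suitable $\eta=\eta(k,\ell,p,\varepsilon)$, every type-preserving permutation $\sigma$ and every $k$-partition $\mathcal I$ satisfy $\operatorname{cost}(\sigma(\mathcal I))\le(1+\varepsilon/3)\operatorname{cost}(\mathcal I)$.*

*Proof.* Let $\operatorname{cost}(\mathcal I)\le1$. The cost of $\sigma(\mathcal I)$ is the cost of $\mathcal I$ for the matrix
$$\sigma A=A+(\sigma U-U)Z+D,\qquad D=\sigma E-E.$$
For fixed $\mathcal I$, the cost is a seminorm of the data matrix $X$ and is at most $2(\sum_i\|X_{i\star}\|_\circ^p)^{1/p}$. By Lemma 3.6, row $i$ of $(\sigma U-U)Z$ has seminorm at most $K_4\eta\rho_i^{1/p}$. So this term adds at most $12K_4\eta$.

Write $A=M+N+H$ as in Lemma 3.6. The matrix $Y=H-E=B-M-N$ has rank at most $2r$, so Lemma 3.7(i) gives
$$\|H+D\|^p=\|\sigma E+Y\|^p\le1+\eta(1+2K_1)^p.$$
In case (a), the cost for $A+D$ is at most $\|H+D\|$. In case (b), the residue matrix of $A+D$ is
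$$H+D-P_{\mathcal I}D-(\mathbf I-P_{\mathcal I})DP_{\mathcal J}.$$
Here $\|P_{\mathcal I}D\|^p=\sum_s\|x_s^TD\|^p$, where $x_s=|I_s|^{-1/p'}\mathbf 1_{I_s}$ is a unit vector of $\ell_{p'}$ for each nonempty part. Lemma 3.7(ii) and duality give $\|P_{\mathcal I}D\|\le k\eta K_1$, and similarly $\|DP_{\mathcal J}\|\le\ell\eta K_1$.

In both cases $\operatorname{cost}(\sigma(\mathcal I))\le1+K_6\eta$, and we take $\eta$ so that $K_6\eta\le\varepsilon/3$. □

### 3.3 Constructing the list

By Lemma 3.8 it matters only how many rows of each type go to each cluster. Two difficulties remain. The number of distinct weights is not bounded by a constant. Also, rows of tiny total weight can matter in case (b), because they may hold the mean of a small cluster in place. Algorithm 2 deals with both. It uses a large constant $\Lambda\ge2f$ and a small constant $\delta\le1/(2fk)$.

---

**Algorithm 2:** `Row-list`

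1. Cut each type of weight $\rho$ into as many *bundles* of $\lceil\delta/(k\nu\rho)\rceil$ rows as possible.
2. Assign some of the bundles to clusters $1,\dots,k$. Their rows are *placed* and all other rows are *loose*. Let $m_s$ be the number of placed rows in cluster $s$.
3. For each cell $C_a$ choose a *home* cluster $h(a)$. For each $s$ choose a multiple $d'_{as}$ of $\lceil m_s/\Lambda\rceil$ in $[0,\Lambda m_s]$, with $d'_{as}=0$ if $m_s=0$.
4. In each cell $C_a$, give $d'_{as}$ loose rows to each cluster $s$, in index order, and give the remaining loose rows to $h(a)$. Discard the choice if some cell has too few loose rows.
5. **return** the partitions obtained from all choices in steps 2 and 3.

---

*Proof of Theorem 3.1.* Every bundle has total weight at least $\delta/(k\nu)$, so there are at most $6k\nu/\delta$ bundles. Each $d'_{as}$ has at most $\Lambda^2+1$ possible values. Hence the list has constant length. There are $O(1+\log m)$ possible types, so we can group the rows by bucket sort, and the total time is $O(mn)$. The four randomized steps all succeed with probability at least $0.96$.

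**Choosing the member of the list** Let $\mathcal I$ be any $k$-partition. Suppose that a type with bundle size $b$ has $n_s$ rows in $I_s$. We can permute that type so that $I_s$ contains $\lfloor n_s/b\rfloor$ whole bundles for every $s$. Do this for all types and keep the name $\mathcal I$ for the result. By Lemma 3.8 and $(1+\varepsilon/3)^2\le1+\varepsilon$, it suffices to match this partition within $1+\varepsilon/3$.

In step 2, assign these bundles as $\mathcal I$ does. Let $n_{as}=|C_a\cap I_s|$, let $d_{as}$ be the number of loose rows in $C_a\cap I_s$, and let $d_s=\sum_ad_{as}$. Choose $h(a)$ to maximize $n_{a,h(a)}$. Put
$$\lambda_s=\begin{cases}1&\text{if }d_s\le\Lambda m_s,\\ \Lambda m_s/d_s&\text{otherwise,}\end{cases}$$
and let $d'_{as}$ be the largest value allowed in step 3 that is at most $\lambda_sd_{as}$. Since $d'_{as}\le d_{as}$, these choices give a member $\mathcal I'$ of the list. It does not depend on the objective.

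Now fix an objective, assume $\operatorname{cost}(\mathcal I)\le1$, and let $\mu_s$ be the centers in (3.2), chosen arbitrarily for empty parts. Below, $o(1)$ denotes a quantity that tends to $0$ with $\delta$, uniformly over matrices, partitions, and objectives.

**Loose rows** A type with bundle size $b$ has at most $k(b-1)$ loose rows, and their total weight is at most $\delta/\nu$. So there are at most $\delta/\rho$ loose rows of any given weight $\rho$. For $0<\theta<1$ and any set $S$ of loose rows, summing two geometric series gives
$$\sum_{i\in S}\rho_i^\theta\le\sum_{\rho\in2^{\mathbb Z}}\min(|S|,\delta/\rho)\,\rho^\theta\le C(\theta)\,\delta^\theta|S|^{1-\theta}.\tag{3.5}$$
All weights in $C_a$ are at least $1/(f|C_a|)$, so $C_a$ has at most $2\delta f|C_a|\le2\delta fk\,n_{a,h(a)}$ loose rows.

Let $z_{as}=c_a-\mu_s$, so that $A_{i\star}-\mu_s=w_i+z_{as}$ for $i\in C_a$. Let $x_a$ be the number of remaining loose rows that step 4 gives to $h(a)$. Lemma 3.6 and Minkowski's inequality give
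$$\sum_{a,s}n_{as}\|z_{as}\|_\circ^p\le K_7:=(1+6K_5)^p,\qquad\text{and hence}\qquad x_a\|z_{a,h(a)}\|_\circ^p\le2\delta fkK_7.\tag{3.6}$$

**The cost at the old centers** Let $S$ be a set of loose rows and let $z$ satisfy $|S|\|z\|_\circ^p\le K_7$. Put $\theta=1/(2p)$. The right side of (2.2) for $w_i$ and $z$ is at most
$$c_p\Big(\|w_i\|_\circ^{p\theta}\|z\|_\circ^{p(1-\theta)}+\|w_i\|_\circ^{p(1-\theta)}\|z\|_\circ^{p\theta}\Big).$$
By Lemma 3.6 and (3.5), applied with exponents $\theta$ and $1-\theta$,
$$\sum_{i\in S}\|w_i+z\|_\circ^p=\sum_{i\in S}\|w_i\|_\circ^p+|S|\|z\|_\circ^p+o(1).$$
By (3.6) this applies to each group of $d_{as}$ loose rows in $\mathcal I$, and to each group of $d'_{as}$ or $x_a$ loose rows in $\mathcal I'$. The terms $\|w_i\|_\circ^p$ have the same total in the two partitions, and placed rows do not move. Using $d'_{as}\le d_{as}$ and the second bound in (3.6), we obtain
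$$\sum_s\sum_{i\in I'_s}\|A_{i\star}-\mu_s\|_\circ^p\le1+o(1).\tag{3.7}$$
For small $\delta$ this proves (a).

**The new means** In case (b) we must also show that the means hardly move. Fix $s$ with $n'=|I'_s|>0$, and let $\mu'_s$ be the mean of the rows of $I'_s$. Write $\lambda=\lambda_s$ and $t_a=\lambda d_{as}-d'_{as}$. Let $S$ and $S'$ be the loose rows of $I_s$ and $I'_s$, and let $G$ be the sum of $A_{i\star}-\mu_s$ over the placed rows of $I_s$. By Hölder's inequality, $\|G\|_\circ\le m_s^{1/p'}$.

The vectors $A_{i\star}-\mu_s$ sum to zero over $I_s$, that is, $G+\sum_ad_{as}z_{as}+\sum_{i\in S}w_i=0$. Subtracting $\lambda$ times this from the corresponding sum over $I'_s$ gives
$$n'(\mu'_s-\mu_s)=(1-\lambda)G-\sum_at_az_{as}+\sum_{a:h(a)=s}x_az_{as}+\sum_{i\in S'}w_i-\lambda\sum_{i\in S}w_i.\tag{3.8}$$

If $\lambda=1$, then $t_a\le m_s/\Lambda$ because $d_{as}$ is an integer, and $n'\ge m_s$. If $\lambda<1$, then $t_a\le m_s$, and so $n'\ge\Lambda m_s-fm_s\ge\Lambda m_s/2$. In both cases
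$$t_a\le2n'/\Lambda,\qquad(1-\lambda)\|G\|_\circ\le(2n'/\Lambda)^{1/p'},\qquad\lambda d_s\le n'+\sum_at_a\le2n'.$$
We now bound the other terms of (3.8).

- Since $0\le t_a\le n_{as}$, (3.6) gives $t_a\|z_{as}\|_\circ\le K_7(2n'/\Lambda)^{1/p'}$.
- If $h(a)=s$ then $x_a\le n'$, so (3.6) gives $x_a\|z_{as}\|_\circ=o(1)\,n'^{1/p'}$.
- Since $p>1$, we may use (3.5) with $\theta=1/p$. The last two terms then have seminorms $o(1)\,n'^{1/p'}$ and $o(1)\,\lambda d_s^{1/p'}$, and $\lambda d_s^{1/p'}\le(2n')^{1/p'}$.

Dividing (3.8) by $n'^{1/p'}$, we conclude that
$$n'^{1/p}\|\mu'_s-\mu_s\|_\circ\le(1+fK_7)(2/\Lambda)^{1/p'}+o(1).$$
Together with (3.7) and Minkowski's inequality, this yields
$$\operatorname{cost}(\mathcal I')\le1+k(1+fK_7)(2/\Lambda)^{1/p'}+o(1).$$
Choosing first $\Lambda$ and then $\delta$ makes the right side at most $1+\varepsilon/3$. □

### 3.4 The approximation scheme

**Theorem 3.9.** *Fix $k,\ell\ge1$, $1\le p<\infty$, and $0<\varepsilon\le1$. Algorithm 1 runs in time $O(mn)$. With probability at least $0.9$, it minimizes $\operatorname{res}$ within a factor of $1+\varepsilon$ if $p>1$, and within a factor of $4+\varepsilon$ if $p=1$.*

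*Proof.* There are $O(1)$ pairs, and each is evaluated in time $O(mn)$. Suppose that both lists satisfy Theorem 3.1, and let $(\mathcal I^*,\mathcal J^*)$ be optimal. Let $\mathcal I'\in\mathcal L$ and $\mathcal J'\in\mathcal L'$ be the members that match $\mathcal I^*$ and $\mathcal J^*$. For $p>1$,
$$\operatorname{res}(\mathcal I',\mathcal J')\le(1+\varepsilon/12)\operatorname{res}(\mathcal I^*,\mathcal J')\le(1+\varepsilon/12)^2\operatorname{res}(\mathcal I^*,\mathcal J^*),$$
and $(1+\varepsilon/12)^2\le1+\varepsilon/4$. For $p=1$ the same chain holds for $\operatorname{fit}$, and (2.1) costs a further factor of $4$. □

By the same argument, for every $p\ge1$ the set $\mathcal L\times\mathcal L'$ contains a $(1+\varepsilon)$-approximate minimizer of $\operatorname{fit}$. Selecting it takes a constant number of convex programs, which are linear programs when $p=1$.

### 3.5 Consequences for the Frobenius norm

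Let $p=2$ and regard the rows of $A$ as points in $\mathbb{R}^d$. The *within-cluster scatter matrix* of a partition is $W(\mathcal I)=A^T(\mathbf I-P_{\mathcal I})A$. The $k$-means cost under the Mahalanobis distance of a matrix $Q\succeq0$ is $\operatorname{tr}(QW(\mathcal I))$, and the criterion of Friedman and Rubin [17] is $\det W(\mathcal I)$.

**Corollary 3.10.** *Fix $k$, $d$, and $\varepsilon>0$. Given $m$ points in $\mathbb{R}^d$, in time $O(m)$ we can compute $O(1)$ $k$-partitions such that, with probability at least $0.95$, for every $k$-partition $\mathcal I$ some member $\mathcal I'$ satisfies*
$$W(\mathcal I')\preceq(1+\varepsilon)W(\mathcal I).$$
*In particular, the list contains a $(1+\varepsilon)$-approximation to $k$-means under every Mahalanobis distance, and a $(1+\varepsilon)^d$-approximation to the determinant criterion.*

*Proof.* For a unit vector $y$ we have $\operatorname{fit}(\mathcal I,y^\perp)^2=y^TW(\mathcal I)y$. Apply Theorem 3.1(a) with $\ell=d$ and accuracy $\varepsilon/3$. Both criteria are monotone in the order $\preceq$ on positive semidefinite matrices. □

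## 4 Hardness of the objective function

We used $p>1$ twice: in Lemma 3.7(ii) and in bounding the movement of the means. In the $\ell_1$ norm a single entry can shift the mean of a huge cluster at a cost comparable to the entry itself. We now show that this effect is enough to encode MAX-CUT.

**Theorem 4.1.** *Let $p=1$ and fix $(k,\ell)\ne(1,1)$. It is NP-hard to find a $(k,\ell)$-co-clustering that minimizes $\operatorname{res}$ within a factor of $1.01$.*

*Proof.* It is NP-hard to approximate MAX-CUT within any constant factor greater than $16/17$ [19]. We reduce MAX-CUT to a one-sided problem, then to $(2,1)$-co-clustering, and then to the general case.

**Hardness of the one-sided problem** Take a graph, possibly with parallel edges, that has $e$ edges and no isolated vertices. We may assume that $e$ is large. Let $c^*\ge e/2$ be the size of a maximum cut.

The matrix $A_0$ has one row for each vertex and two groups $G_+,G_-$ of $e^4$ further rows each. In each group, $e^3$ rows are *marked*. The columns are as follows.

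- One *anchor column* equals $1/e$ on $G_+$, $-1/e$ on $G_-$, and $0$ on the vertices.
- For each edge, an *edge column* equals $1$ on its two endpoints, $-1/e^3$ on all marked rows, and $0$ elsewhere.

For a $2$-partition $\mathcal I=(I_1,I_2)$ of the rows, let $\Phi(\mathcal I)=\|(\mathbf I-P_{\mathcal I})A_0\|$, and let $c(\mathcal I)$ be the number of edges that it cuts.

Let $v$ be an edge column and $I$ a nonempty cluster, and put $v(I)=\sum_{i\in I}v_i$. The column has $\|v\|=4$ and $s=2e^3+2$ nonzero entries. Treating its zero and nonzero entries separately gives
$$\sum_{i\in I}|v_i|+\Big(1-\frac{2s}{|I|}\Big)|v(I)|\le\sum_{i\in I}\Big|v_i-\frac{v(I)}{|I|}\Big|\le\sum_{i\in I}|v_i|+|v(I)|.\tag{4.1}$$

Join $G_+$ to one side of a maximum cut and $G_-$ to the other. The anchor column costs at most $2/e$ per vertex, and so at most $4$ in all. By (4.1), a cut edge costs at most $4$ and an uncut edge at most $6$. Therefore
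$$\min\Phi\le6e-2c^*+4.\tag{4.2}$$

Conversely, suppose that $\Phi(\mathcal I)\le7e$. The anchor column costs at least
$$\frac2e\sum_{t=1,2}\min(|I_t\cap G_+|,|I_t\cap G_-|),$$
so the sum is at most $4e^2$. After renaming the clusters, $G_+$ lies in $I_1$ and $G_-$ lies in $I_2$, with at most $4e^2$ exceptions in total. Hence both clusters have at least $e^4/2$ rows, and in every edge column the marked rows of each cluster sum to within $4/e$ of $-1$. For an uncut edge it follows that $|v(I_1)|,|v(I_2)|\ge1-4/e$. By (4.1), every edge costs at least $4$ and every uncut edge at least $6-O(1/e)$. Therefore
$$\Phi(\mathcal I)\ge6e-2c(\mathcal I)-O(1).\tag{4.3}$$

A $1.01$-approximate minimizer of $\Phi$ has cost at most $7e$. Since $6e-2c^*\le10c^*$, (4.2) and (4.3) show that it cuts at least $0.95\,c^*-O(1)$ edges. As $0.95>16/17$, finding it is NP-hard.

**Hardness of $(2,1)$** Let $A_1=[A_0,\,-A_0]$. All of its row means vanish, so with one column cluster the value of $\operatorname{res}$ is $2\Phi(\mathcal I)$.

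**Hardness of $(k,\ell)$** By transposition we may assume $k\ge2$. Add $k-2$ new rows and $\ell-1$ new columns to $A_1$. The $t$th new row has the entry $20etj$ in the $j$th old column, and the $t$th new column has the entry $20eti$ in the $i$th old row. The remaining entries are $0$.

For large $e$, every co-clustering puts two old columns $j\ne j'$ in one cluster. If a new row $i$ shares a cluster with another row $i'$, then
$$|h_{ij}-h_{ij'}-h_{i'j}+h_{i'j'}|=|a_{ij}-a_{ij'}-a_{i'j}+a_{i'j'}|\ge20e-2.$$
So in a solution of cost at most $14e$ every new row is alone in its cluster, and by symmetry so is every new column. A block with a single row or a single column has zero residue. Thus the solutions of cost at most $14e$ correspond to the $(2,1)$-co-clusterings of $A_1$ of the same cost. By (4.2) they include every $1.01$-approximate solution. □

For $p=2$ the last two steps work in the same way with any matrix $A_0$, given sufficiently large new entries. Since $2$-means is NP-hard [1], so is the exact minimization of the squared residue for every $(k,\ell)\ne(1,1)$.

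## 5 Discussion and future work

For a fixed number of clusters, we have determined which $\ell_p$ norms of the Cheng–Church residue, $1\le p<\infty$, admit an approximation scheme. There is a randomized linear-time scheme for every $p>1$, and approximation within $1.01$ is NP-hard for $p=1$ unless $k=\ell=1$. The hardness comes from the use of means, since with optimally chosen effects the case $p=1$ has a polynomial-time scheme as well.

The most pressing question is the true length of the lists. Our construction squares the number of clusters at every level of Lemma 3.4 and then takes several exponentials. Does a list of length $2^{\mathrm{poly}(k,\ell,1/\varepsilon)}$ suffice for the Frobenius norm? For $p=1$ there remains a gap between $1.01$ and $4$, and it would be interesting to know whether the loss in (2.1) can be avoided in part.

Another direction is the analogous residue for tensors, in which cluster means are removed along each of three or more modes. A tensor with zero residue need not have any flattening of low rank, so our first step does not apply, and we do not know whether lists of constant length exist.
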